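# PAC learning of discrete distributions from few examples: NP versus PSPACE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magnoni, Mirolli, Montagna and Simi proved that $NP=RP$ holds exactly when every polynomially localized, P-represented class of distributions can be learned in probabilistic polynomial time. We extend this equivalence to all P-represented classes that an unrestricted learner can PAC learn, and we determine how the number of examples may depend on the length $\ell$ of the index of the target. For every $\gamma>0$, all these classes are properly learnable in polynomial time, with error $1/n$, from $\ell^\gamma\,\mathrm{poly}(n)$ examples iff $NP=RP$. For $\gamma=0$ the same statement is equivalent to $PSPACE=BPP$. For classes that are only assumed learnable at one inverse polynomial accuracy, the passage from NP to PSPACE occurs exactly at $\gamma=1/2$. The PSPACE lower bounds also hold for improper learners.

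## 1. Introduction

A learner who has to approximate an unknown distribution spends two resources, examples and time. Since the work of Kearns et al. [11], a basic question has been how much is lost when time is restricted. This paper asks what must be assumed in complexity theory for polynomial-time learners to need about as few examples as unrestricted ones.

We work in the setting of Magnoni, Mirolli, Montagna and Simi [14]. A class is *absolutely PAC learnable* if some learner, computable or not, reaches error and failure probability $1/n$ from $\mathrm{poly}(n)$ examples. In learning *wrt the indexes*, the learner must name a member of the class, and may use a number of examples that is also polynomial in the length $\ell$ of an index of the target. The main computational result of [14] (Theorems 5.7 and 5.10) concerns the *polynomially localized* classes, which are those absolutely learned by the empirical distribution. It says that all such classes with polynomial-time computable probabilities are efficiently learnable wrt the indexes iff $NP=RP$.

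Localization is easy to remove if one accepts a number of examples linear in $\ell$. The minimum distance estimate of Yatracos [22] can be computed in the polynomial hierarchy, and Hiroka, Hsieh and Morimae [8, Theorem 1.11] give a learner with a $\Sigma_3^P$ oracle for classes presented by samplers. These guarantees do not improve when the class is learnable from fewer examples.

For Boolean concepts the finer question has been answered. Every NP-enumerable concept class is efficiently learnable from a number of examples proportional to its VC dimension iff $NP=RP$. One direction is due to Pitt and Valiant [15], and the other to Blanc, Koch, Strassle and Tan [4].

We show that for distributions the answer has two levels (Theorem 6.5). All classes below have polynomial-time computable probabilities.

(a) Let $\gamma>0$. Every absolutely PAC learnable class is efficiently learnable wrt the indexes from $\ell^\gamma\,\mathrm{poly}(n)$ examples iff $NP=RP$.

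(b) The dependence on $\ell$ can always be removed iff $PSPACE=BPP$. Under a slightly stronger assumption than $PSPACE\neq BPP$, even $\ell^{c/\log\log\ell}$ examples do not suffice, for some $c>0$.

(c) Suppose only that the distributions with indexes of length $\ell$ are learnable from $m(\ell)$ examples with error $\ell^{-\Omega(1)}$. Efficient learning from $m(\ell)\ell^\gamma\,\mathrm{poly}(n)$ examples is always possible iff $NP=RP$ when $\gamma\ge1/2$, and iff $PSPACE=BPP$ when $\gamma<1/2$.

Thus, unlike for Boolean concepts, a gap between efficient and unrestricted learners would remain if $P=NP\neq PSPACE$.

Section 3 proves the upper bounds under $NP=RP$. The learner never simulates the unrestricted learner. It uses the disjoint sets of samples from [14, Theorem 3.1] only to show that a certain set of candidates has a small cover. Section 4 gives the upper bound under $PSPACE=BPP$.

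Sections 5 and 6 contain the lower bounds. Placing information about the target in special examples is a familiar device [2, 5]. We encrypt this information with a PSPACE-hard function. The obstacle is that a polynomial-time representation cannot check that the encryption is correct. We overcome it with objects called *locks*, in which an incorrect encryption gives the message away.

## 2. Preliminaries

Distributions are over $\mathbf N$, finite objects are coded by natural numbers, and $\log$ has base 2. Put $D(d,d')=\sum_x|d(x)-d'(x)|$. For $\sigma\in\mathbf N^m$ put $d(\sigma)=\prod_i d(\sigma_i)$, and extend $d$ to sets by summation. We use the same notation for non-negative functions of total mass at most 1. Replacing one factor at a time gives (cf. [14, Lemma 2.12])

$$\sum_{\sigma\in\mathbf N^m}|d(\sigma)-d'(\sigma)|\le mD(d,d').\tag{2.1}$$

We use the Azuma–Hoeffding bound in the following form. If each of $Z_1,\dots,Z_s\in\{0,1\}$ has conditional expectation at least $p$ given the past, then $\Pr(\sum Z_t\le(p-\alpha)s)\le\exp(-2\alpha^2s)$.

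**Definition 2.1** ([14]). A class $\mathscr D=\langle d_r:r\in R\rangle$ is *P-represented* if $R$ is a set of binary strings in P and there is a polynomial-time function $g$, with arguments written in binary, such that $|g(r,j,x)-d_r(x)|<1/j$. We write $\mathscr D_\ell$ for the subclass with indexes of length $\ell$.

**Definition 2.2.** A class is *$(m,\varepsilon)$-learnable* if there is a map $\Phi$ from $\mathbf N^m$ to distributions such that, for every $d$ in the class, the set
$$S_d=\{\sigma:D(\Phi(\sigma),d)\le\varepsilon\}$$
satisfies $d(S_d)\ge3/4$. It is *absolutely PAC learnable* if for some integer $b\ge1$ it is $(n^b,1/n)$-learnable for all $n\ge4$.

**Lemma 2.3.** *Suppose a procedure returns a distribution within $\alpha$ of $d$ with probability at least $2/3$. From $O(\log(1/\delta))$ independent runs, and estimates within $\alpha$ of the distances between their outputs, one can select an output within $5\alpha$ of $d$ with probability at least $1-\delta$.*

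**Proof.** With probability at least $1-\delta$, more than half of the outputs are good, that is, within $\alpha$ of $d$. Select an output whose estimated distance from more than half of the outputs is at most $3\alpha$. Every good output qualifies, and every qualifying output is within $4\alpha$ of a good one. □

By this lemma and the density of the finitely supported rational distributions, Definition 2.2 agrees with [14, Definition 2.9].

**Definition 2.4.** An *efficient learner* for $\mathscr D$ is a probabilistic algorithm that receives $\ell,n\ge2$ in unary and draws examples from a target $d\in\mathscr D_\ell$. It runs in time polynomial in $\ell$, $n$ and the total length of the examples. With probability at least $1-1/n$ it outputs a description of a distribution $d'$ with $D(d,d')\le1/n$.

Any kind of description is allowed from which $d'(x)$ can be estimated within $1/j$ in probabilistic polynomial time, with $j$ in unary. Samplers and evaluators are examples. The learner is *proper* if it outputs an index in $R$.

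After padding the indexes, an upper bound on their length can serve as $\ell$. A learner that uses $\ell^\gamma\,\mathrm{poly}(n)$ examples, with $\gamma>0$, then need not be told $\ell$ at all: it can take the largest value that its sample allows. This is the convention of [14]. Polynomials may depend on the class and on $\gamma$.

**Proposition 2.5.** (a) (Stockmeyer [18].) *Let $f(w,x)\ge0$ have dyadic rational values and be computable in polynomial time with an oracle in the polynomial hierarchy PH. Let $x$ range over the strings of a length polynomial in $|w|$. Then $\sum_xf(w,x)$ can be approximated within a factor $1+1/j$, deterministically, in time $\mathrm{poly}(|w|,j)$ with an oracle in PH.*

(b) (Zachos [23].) *If $NP\subseteq BPP$, then $PH\subseteq BPP$.*

## 3. Computable PAC learning when $NP=RP$

Fix a P-represented class and a target $d\in\mathscr D_\ell$. Distances between indexes mean distances between their distributions. The parameters $h,m,s,1/\varepsilon,1/\delta$ are integers polynomial in $\ell$ and $n$, and $1/\delta$ is a power of two.

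We describe learners with an oracle in PH. If $NP=RP$, Proposition 2.5(b) removes the oracle at the cost of an additional failure probability $\delta$.

The learner keeps a *record* of its parameters, examples, coin tosses and computed numbers. A function or set is *accessible* if it can be computed from the record in deterministic polynomial time with an oracle in PH. The algorithm and the oracle must not depend on $\ell$ or $n$. Approximate sums and exact optimizers of accessible functions are accessible, provided that these operations are nested only a bounded number of times.

We first pass to a finite domain.

**Lemma 3.1.** *From $O(h\log(1/\delta))$ examples one obtains polynomial-time computable functions $0\le e_r\le d_r$ on a common finite domain, and an accessible set $V_0$ of indexes of length $\ell$, such that:*

(a) *$D(e_r,d_r)\le1/h$ for all $r\in V_0$;*

(b) *with probability at least $1-\delta$, $V_0$ contains an index of $d$;*

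(c) *there is an accessible $\hat D(r,r')$ within $3/h$ of $D(d_r,d_{r'})$ for all $r,r'\in V_0$.*

**Proof.** Let $B$ be the largest binary length among $\lceil4h\ln(1/\delta)\rceil$ examples, and let $X=\{x:x<2^B\}$. Let $B_0$ be least with $d(\{x\ge2^{B_0}\})\le1/(4h)$. An example has length at least $B_0$ with probability more than $1/(4h)$. Hence $d(X)\ge1-1/(4h)$ with probability at least $1-\delta$.

Let $Z$ be the least power of two above $12h2^B$. For $x\in X$, obtain $e_r(x)$ by rounding $\max(0,g(r,Z,x)-1/Z)$ down to a multiple of $1/Z$. Put $e_r=0$ outside $X$. Then $e_r\le d_r$ and $e_r(X)\ge d_r(X)-1/(4h)$.

Estimate $e_r(X)$ within $1/(4h)$, and put $r$ in $V_0$ if the estimate is at least $1-3/(4h)$. Since $D(e_r,d_r)=1-e_r(X)$, this gives (a) and (b). For (c), estimate $D(e_r,e_{r'})$ within $1/h$. □

The last step of each learner in this section is the estimate of Yatracos [22].

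**Lemma 3.2.** *Let $h\ge23n$. Let $V\subseteq V_0$ be accessible, with $|V|\le2^L$, and suppose that some $r^*\in V$ is within $1/(23n)$ of $d$. From $O(n^2(L+\log(1/\delta)))$ fresh examples one finds an index within $1/n$ of $d$, with probability at least $1-\delta$.*

**Proof.** Put $\alpha=1/(23n)$ and $A_{r,r'}=\{x:e_r(x)>e_{r'}(x)\}$ for $r,r'\in V$. With probability at least $1-\delta$, the frequencies of all these sets are within $\alpha$ of their probabilities.

The discrepancy of $r$ is the largest absolute difference, over these sets $A$, between the frequency of $A$ and an estimate of $e_r(A)$ within $\alpha$. Output an $r\in V$ of least discrepancy.

The discrepancy of $r^*$ is at most $4\alpha$, so $|e_r(A)-e_{r^*}(A)|\le10\alpha$ for all these sets. Taking $A_{r,r^*}$ and $A_{r^*,r}$ gives $D(e_r,e_{r^*})\le20\alpha$. Hence $D(d_r,d)\le23\alpha$. □

Initially $L=\ell$. The next two lemmas reduce $L$ by a factor of order $s$, at the cost of $sm$ examples.

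**Lemma 3.3.** *Let $\mathscr D_\ell$ be $(m,\varepsilon)$-learnable and let $h\ge80m$. Let $V\subseteq V_0$ be accessible, with $|V|\le2^L$, and let $r^*\in V$ be within $1/(80m)$ of $d$. Put $\tau=\lceil20L/s\rceil+20$. From $sm$ fresh examples one obtains an accessible $U\subseteq V$ such that:*

(a) *$U$ is a union of at most $9s2^\tau$ sets of diameter at most $4\varepsilon$;*

(b) *$r^*\in U$ with probability at least $1-\exp(-s/200)$.*

**Proof.** Split the examples into blocks $\sigma^0,\dots,\sigma^{s-1}$ of length $m$. Start with weights $w_0(r)=1$ for $r\in V$. At step $t$, put
$$W_t=\sum_{r\in V}w_t(r),\qquad\mu_t(\sigma)=\frac1{W_t}\sum_{r\in V}w_t(r)e_r(\sigma).$$
By Proposition 2.5(a), the record preceding $\sigma^t$ determines a function $\nu_t$ with $\mu_t\le\nu_t\le4\mu_t$ whose non-zero values are powers of two. Define
$$B_t(r)=\{\sigma:e_r(\sigma)>2^\tau\nu_t(\sigma)\}.$$
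Estimating $e_r(B_t(r))$ within $1/16$, we obtain $U_t\subseteq V$ such that, for $r\in V$,
$$e_r(B_t(r))\le\tfrac18\ \Longrightarrow\ r\in U_t\ \Longrightarrow\ e_r(B_t(r))\le\tfrac14 .$$
Say that $r$ *scores* at step $t$ if $\sigma^t\in B_t(r)$. Multiply the weights of the scoring indexes by $2^\tau$, and leave the others unchanged. Finally, let $U=\bigcup_tU_t$.

The learner writes each number $\nu_t(\sigma^t)$ in the record. All weights are therefore computable from the record without an oracle. So the number of nested sums defining $U$ does not grow with $s$, and $U$ is accessible.

We verify (a). For $r\in U_t$, let $S_r=S_{d_r}$ be as in Definition 2.2. By (2.1),
$$\nu_t(S_r)\ge2^{-\tau}e_r(S_r\setminus B_t(r))\ge2^{-\tau}\left(\tfrac34-\tfrac1{80}-\tfrac14\right)>\tfrac49\,2^{-\tau}.$$
Indexes more than $2\varepsilon$ apart have disjoint sets $S_r$, and $\nu_t$ has mass at most 4. Hence a maximal subset of $U_t$ with pairwise distances greater than $2\varepsilon$ has at most $9\cdot2^\tau$ members. The balls of radius $2\varepsilon$ about them cover $U_t$.

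We verify (b). If $\nu_t(\sigma^t)=0$, no index scores. Otherwise
$$W_{t+1}\le W_t+\sum_{r\in V}w_t(r)\frac{e_r(\sigma^t)}{\nu_t(\sigma^t)}\le2W_t .$$
Thus no weight exceeds $2^{L+s}$, and each index scores at most $(L+s)/\tau\le s/20$ times.

Let $Z_t$ indicate that $r^*\in U_t$ or that $r^*$ scores at step $t$. Since $D(d,e_{r^*})\le1/(40m)$, inequality (2.1) shows that $Z_t$ has conditional expectation at least $1/8-1/40=1/10$. If $r^*\notin U$, then $\sum Z_t\le s/20$. This has probability at most $\exp(-s/200)$. □

The set $U$ has a small cover, but it may still contain almost all indexes. A greedy construction of the cover would need unboundedly many nested quantifiers. We use random sparsification instead, in the spirit of distributed algorithms for ruling sets [12].

**Lemma 3.4.** *Fix an integer $T\ge1$, put $\beta=\lceil\ell^{1/T}\rceil$, and let $h\ge3/\varepsilon$. Let $U\subseteq V_0$ be accessible and a union of at most $Q$ sets of diameter at most $4\varepsilon$. Let $r^*\in U$. Without examples one obtains an accessible $U'\subseteq U$ such that, with probability at least $1-2T\delta$,*
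$$\log|U'|\le1+2\log(16Q/\delta^2)$$
*and $U'$ has a member within $6\beta T\varepsilon$ of $r^*$.*

**Proof.** We describe one round, given a bound $|U|\le2^L$. Let
$$N(r)=\{r'\in U:\hat D(r,r')\le5\varepsilon\}.$$
This set includes each of the $Q$ covering sets that contains $r$, and its members are within $6\varepsilon$ of $r$. Take an accessible power of two $c(r)$ with $|N(r)|\le c(r)\le4|N(r)|$, and put $J=2^{\lceil(L+2)/\beta\rceil}$.

Keep each $r\in U$ with probability $\min(1,4J/(\delta c(r)))$, pairwise independently. This can be done with one random affine map $\{0,1\}^\ell\to\{0,1\}^{\ell+2}$ written in the record, so the kept set is accessible.

The expected number kept from each covering set is at most $4J/\delta$. By Markov's inequality and $\beta\ge2$, with probability at least $1-\delta$ the total number kept is at most
$$4JQ/\delta^2\le2^{L/\beta}\cdot16Q/\delta^2 .$$

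Now start at $r^*$, and move from $r$ to some $r'\in N(r)$ with $c(r')>Jc(r)$ for as long as this is possible. Since $1\le c\le2^{L+2}\le J^\beta$, there are fewer than $\beta$ moves. At the final index $r$, every member of $N(r)$ is kept with probability at least $\min(1,1/(\delta|N(r)|))$. So either one of them is certainly kept, or the expected number kept is at least $1/\delta$. By Chebyshev's inequality, one is kept with probability at least $1-\delta$. It lies within $6\beta\varepsilon$ of $r^*$.

The kept set is again a union of at most $Q$ sets of diameter at most $4\varepsilon$. Perform $T$ rounds, starting with $L=\ell$. The final bound on the logarithm of the size is at most $\ell/\beta^T+2\log(16Q/\delta^2)$. □

A *stage* consists of Lemma 3.3 followed by Lemma 3.4. If $s\ge200\ln(1/\delta)$, a stage fails with probability at most $(2T+1)\delta$. Otherwise it increases the distance from $d$ to the set of candidates by at most $6\beta T\varepsilon$, and it replaces $L$ by
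$$40L/s+O(\log(s/\delta)).\tag{3.1}$$

Call $m(\ell)$ a *sample bound* if it is a positive integer, polynomially bounded in $\ell$ and computable in time $\mathrm{poly}(\ell)$.

**Theorem 3.5.** *Assume $NP=RP$, and let $\mathscr D$ be P-represented.*

(a) *$\mathscr D$ has an efficient proper learner using $O(n^2(\ell+\log n))$ examples.*

(b) *If $\mathscr D$ is absolutely PAC learnable, then for every $\gamma>0$ it has an efficient proper learner using $\ell^\gamma\,\mathrm{poly}(n)$ examples.*

(c) *Let $\kappa>0$ and let $m$ be a sample bound. If every $\mathscr D_\ell$ is $(m(\ell),\ell^{-\kappa})$-learnable, then $\mathscr D$ has an efficient proper learner using $m(\ell)\sqrt\ell\,\mathrm{poly}(n)$ examples.*

**Proof.** Each learner has a bounded number of stages. So we can choose $\delta=\Theta(1/n)$ with total failure probability at most $1/n$.

(a) Apply Lemmas 3.1 and 3.2 with $V=V_0$.

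(b) Let $b$ be as in Definition 2.2. Fix an integer $k\ge2/\gamma$, put $E=(b+1)^{k+1}$, and fix an integer $T\ge2E/\gamma$. With $\beta=\lceil\ell^{1/T}\rceil$, define
$$C=960\beta T,\qquad u_0=n,\qquad u_{j+1}=Cu_j^b,$$
$$h=80u_k^b,\qquad s=\lceil80\ell^{1/k}+200\ln(1/\delta)\rceil .$$
Starting from $V_0$, run stages numbered $j=k,k-1,\dots,1$. Stage $j$ uses $\varepsilon=1/u_j$ and $m=u_j^b$.

After the stages numbered above $j$, the distance from $d$ to the set of candidates is at most
$$\sum_{j<i\le k}\frac{6\beta T}{u_i}\le\frac{12\beta T}{u_{j+1}}=\frac1{80u_j^b}.$$
For $j\ge1$ this is the hypothesis needed by stage $j$. For $j=0$ it implies the hypothesis of Lemma 3.2. By (3.1), after the $k$ stages we have
$$L\le\ell(40/s)^k+O(\log(s/\delta))=O(\log(s/\delta)).$$
Lemma 3.2 therefore finishes with $O(n^2\log(s/\delta))$ examples.

By induction $u_j\le(Cn)^{(b+1)^j}$, so $u_k^b\le(Cn)^E=O(\ell^{\gamma/2}n^E)$. Lemma 3.1 and the stages use $O(su_k^b)$ examples, and $s=O(\ell^{\gamma/2}+\log n)$. This proves (b).

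(c) We may decrease $\kappa$ to a rational number at most $1/2$. Put $\varepsilon=1/\lfloor\ell^\kappa\rfloor$ and $T=\lceil2/\kappa\rceil$, so that $6\beta T\varepsilon=O(\ell^{-\kappa/2})$. If $6\beta T\varepsilon>1/(23n)$, then $\ell\le\mathrm{poly}(n)$ and we use (a). Otherwise run one stage with
$$h=\max(80m(\ell),3/\varepsilon,23n),\qquad s=\lceil\sqrt\ell+200\ln(1/\delta)\rceil.$$
It leaves $L=O(\sqrt\ell+\log n)$, and Lemma 3.2 applies. □

## 4. Computable PAC learning when $PSPACE=BPP$

In polynomial space one can approximately solve the game between the learner and the target. We use the multiplicative weights method of Freund and Schapire [6].

**Theorem 4.1.** *Assume $PSPACE=BPP$, and let $\mathscr D$ be P-represented. There is a probabilistic polynomial-time algorithm that, given $\ell,n,m$ in unary, draws $O((m+n)\log n)$ examples from $d\in\mathscr D_\ell$. If $\mathscr D_\ell$ is $(m,1/(20n))$-learnable, it outputs an index within $1/n$ of $d$ with probability at least $1-1/n$.*

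**Proof.** Put $\varepsilon=1/(20n)$, and apply Lemma 3.1 with $h=\max(100m,3/\varepsilon)$. Say that $r'$ *fits* $r$ if $\hat D(r,r')\le3\varepsilon$.

Let $\Phi$ be as in Definition 2.2. Let $\psi(\sigma)$ be a member of $V_0$ within $\varepsilon$ of $\Phi(\sigma)$ whenever there is one, and an arbitrary member otherwise. By (2.1), for every $r\in V_0$,
$$e_r(\{\sigma:\psi(\sigma)\text{ fits }r\})\ge0.74 .$$

Start with $w_0=1$ on $V_0$. Let $\psi_t(\sigma)$ be the first $r'\in V_0$ maximizing the sum of $w_t(r)e_r(\sigma)$ over those $r$ that $r'$ fits. Put
$$p_t(r)=e_r(\{\sigma:\psi_t(\sigma)\text{ fits }r\}),\qquad w_{t+1}(r)=w_t(r)\left(1-p_t(r)/50\right).$$
Comparison with $\psi$ gives $\sum_rw_t(r)p_t(r)\ge0.74\sum_rw_t(r)$. Also $0.98^p\le1-p/50$ for $p\in[0,1]$. Hence, for every $r\in V_0$,
$$0.98^{\sum_{t<T}p_t(r)}\le w_T(r)\le2^\ell\exp(-0.0148\,T).$$
Let $T$ be the least power of two above $1000\ell$. Taking logarithms gives $\sum_{t<T}p_t(r)\ge2T/3$. Since $e_r\le d_r$, for uniform $t<T$ and a fresh block $\sigma$, the index $\psi_t(\sigma)$ is within $4\varepsilon$ of $d$ with probability at least $2/3$, provided that $V_0$ contains an index of $d$.

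Each $w_t(r)$ is a multiple of $(50Z^m)^{-t}$, with $Z$ as in Lemma 3.1, and so has polynomial length. The recursion defining $\psi_t$ has depth $O(T)$, and each level needs polynomial space. Thus $\psi_t(\sigma)$ is computable in polynomial space, hence in probabilistic polynomial time. Lemma 2.3, with $\alpha=4\varepsilon$ and $\delta=\Theta(1/n)$, completes the proof. □

## 5. Locks

A lock is a polynomial-time checkable object that contains one bit. One random view of *any* lock reveals the bit to an unrestricted observer. Many views of an *honest* lock reveal essentially only an encryption of it.

The construction combines the interactive proof for PSPACE [16, 17], instance hiding by random curves [1], and the resharing step of [3]. The use of the views of imaginary parties comes from [10].

We start from the arithmetization of Shamir and Shen. Here $a_0$ is a sufficiently large absolute constant.

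**Proposition 5.1** ([16, 17]; see also [20]). *From a closed quantified Boolean formula $\varphi$ one can compute in polynomial time a power of two $a$, with $\max(|\varphi|,a_0)\le a\le\mathrm{poly}(|\varphi|)$, and a recursive definition of polynomials $f_0,\dots,f_T$ in $a$ variables, with $T\le a$, such that over any field:*

(a) *every $f_j$ has total degree at most $a$, and $f_0$ is given by an arithmetic formula;*

(b) *for $j\ge1$, $f_j(x)=O_j(x,f_{j-1}(x^{j,0}),f_{j-1}(x^{j,1}))$, where $O_j$ is a given arithmetic formula and $x^{j,v}$ is $x$ with one coordinate, determined by $j$, replaced by $v$;*

(c) *$f_T$ is the constant 1 if $\varphi$ is true, and 0 otherwise.*

Let $k$ be the least number of the form $2\cdot3^i$ that is at least $2a^2$. We use the field $F=\mathbf F_2[X]/(X^k+X^{k/2}+1)$; see [13]. Its elements are $k$-bit strings, and $\langle\cdot,\cdot\rangle$ is the inner product modulo 2. Put $q=2a^3$, and identify $1,\dots,2q$ with distinct non-zero elements of $F$. A *curve* is a polynomial map $F\to F^a$. Fix $t\le T$.

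**Definition 5.2.** A *lock* for $(\varphi,t)$ consists of $y\in F^a$, elements $b,z,\rho\in F$, and, for $0\le j\le t$, $1\le i\le2q$ and $1\le p\le q$:

- a curve $C_{j,i}$ of degree at most $a^2$, and a univariate polynomial $G_{j,i}$ of degree at most $a^3$;
- a curve $\Gamma_{j,p}$ of degree less than $2q$, and a univariate polynomial $H_{j,p}$ of degree at most $2qa$.

They must satisfy the following conditions for all $j,i,p$.

(L1) $C_{t,i}(0)=y$ and $G_{t,i}(0)=b$.

(L2) $\Gamma_{j,p}(i)=C_{j,i}(p)$ and $H_{j,p}(i)=G_{j,i}(p)$.

(L3) Let $x=\Gamma_{j,p}(\rho)$. If $j=0$, then $H_{0,p}(\rho)=f_0(x)$. If $j>0$, then $C_{j-1,2p-1}(0)=x^{j,0}$, $C_{j-1,2p}(0)=x^{j,1}$, and
$$H_{j,p}(\rho)=O_j\big(x,G_{j-1,2p-1}(0),G_{j-1,2p}(0)\big).$$

The *content* of the lock is the first bit $v$ of $\rho$. Its *header* is $(y,z,c)$, where $c=v\oplus\langle b,z\rangle$.

Informally, the lock claims that $f_t(y)=b$. At each level the current claims are shared among $q$ parties. Party $p$ merges what it receives into one claim, using the secret challenge $\rho$, and reduces that claim to two claims at the next level.

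Locks are coded by strings of a fixed length $\lambda=\mathrm{poly}(a)$, and can be recognized in polynomial time.

**Definition 5.3.** A *share* of a lock is
$$\big(p,\ (\Gamma_{j,p},H_{j,p})_{j\le t},\ \xi,\ \langle\xi,\rho\rangle\big),$$
where $p\in\{1,\dots,q\}$ and $\xi\in F$ are uniform and independent. A *view* consists of the header and $a$ independent shares.

**Lemma 5.4.** *There is a function that, from $\varphi$, $t$ and one random view of any lock, returns its content with probability at least $1-2^{-a/2}$.*

**Proof.** Call $\rho'\in F$ a *suspect* if it agrees with all $a$ inner products in the view, and is a root of a non-zero polynomial $H_{j,p}-f_j\circ\Gamma_{j,p}$ with $p$ in the view. If there is a suspect, return the first bit of one. Otherwise return $c\oplus\langle f_t(y),z\rangle$.

Over the whole lock, these non-zero polynomials have at most $2q^2a(a+1)$ roots. Each root other than $\rho$ agrees with the inner products with probability $2^{-a}$. Outside these events, the answer is correct whenever $b=f_t(y)$ or $\rho$ is a suspect.

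Suppose $b\ne f_t(y)$. By (L1) there is a least $j$ such that $G_{j,i}(0)\ne f_j(C_{j,i}(0))$ for some $i$. The distinct polynomials $G_{j,i}$ and $f_j\circ C_{j,i}$ agree at no more than $a^3=q/2$ points. By (L2), $H_{j,p}\ne f_j\circ\Gamma_{j,p}$ for at least half of the values of $p$.

On the other hand, (L3) and the minimality of $j$ give $H_{j,p}(\rho)=f_j(\Gamma_{j,p}(\rho))$ for every $p$. So $\rho$ is a suspect with probability at least $1-2^{-a}$.

The total failure probability is at most $(2q^2a(a+1)+1)2^{-a}\le2^{-a/2}$. □

An *honest lock* with content $v$ is generated as follows. Choose $y,z$ uniformly, choose $\rho$ uniformly with first bit $v$, and put $b=f_t(y)$. For $j=t,\dots,0$, choose the curves $C_{j,i}$ uniformly and independently, subject to the constant terms prescribed by (L1) or (L3). Determine $\Gamma_{j,p}$ by (L2), and put
$$G_{j,i}=f_j\circ C_{j,i},\qquad H_{j,p}=f_j\circ\Gamma_{j,p}.$$
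By Proposition 5.1(b), the result is a lock.

*Blank views* are generated without any content. Choose a uniform header and independent uniform curves $\Gamma_{j,p}$ of degree less than $2q$, and put $H_{j,p}=f_j\circ\Gamma_{j,p}$. Form views from these data, replacing each inner product by a fresh random bit.

Honest locks and blank views can be generated in polynomial time with oracles for $f_0,\dots,f_t$, by interpolation.

**Lemma 5.5.** *The joint distribution of at most $a$ views of an honest lock with content $v$ is within statistical distance $2^{-a}$ of that of equally many blank views in which the header bit $c$ is replaced by $v\oplus\langle f_t(y),z\rangle$.*

**Proof.** Fix $y,z,\rho$ and the set $\Pi$ of values of $p$ that occur, so $|\Pi|\le a^2$. Each $C_{j,i}$ has $a^2$ independent uniform non-constant coefficients. Hence, given all data at levels above $j$, the points $C_{j,i}(p)$ with $i\le2q$ and $p\in\Pi$ are independent and uniform. It follows that the curves $\Gamma_{j,p}$ with $j\le t$ and $p\in\Pi$ are independent, uniform, and independent of $(y,z,\rho)$.

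The last $k-1$ bits of $\rho$ are therefore independent of everything shown except the inner products. Those products are independent uniform bits if the strings $\xi$, with their first bits deleted, are linearly independent. This fails with probability at most $2^{a^2-(k-1)}\le2^{-a}$. □

We will turn an observer who can read honest locks into an algorithm for $\varphi$. This requires three known results.

**Proposition 5.6.** (a) (Goldreich–Levin [7].) *Given an oracle that agrees with $z\mapsto\langle b,z\rangle$ on a fraction at least $1/2+\alpha$ of $\{0,1\}^k$, one can produce in time $\mathrm{poly}(k/\alpha)$ a list that contains $b$ with probability at least $1/2$.*

(b) (Sudan–Trevisan–Vadhan [19].) *There is a constant $c_0$ with the following property. Suppose an oracle agrees with a polynomial $f:F^a\to F$ of total degree at most $a$ on a fraction at least $\alpha>c_0\sqrt{a/|F|}$ of the points. In time $\mathrm{poly}(a,k,1/\alpha)$ one can produce a list of probabilistic oracle machines, with the same time bound, such that with probability at least $1/2$ one of them computes $f$ at every point with probability at least $2/3$.*

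(c) ([1].) *If the oracle differs from $f$ on a fraction at most $1/(3(a+1))$ of the points, interpolation on a random line computes $f$ at any point with probability at least $2/3$.*

The next lemma is the bootstrapping argument of Impagliazzo–Wigderson [9] and Trevisan–Vadhan [20]. Below, $S=S(a)$ is computable in time $\mathrm{poly}(a)$ and satisfies $a\le S\le2^{a/4}$ for large $a$.

**Lemma 5.7.** *Suppose that a probabilistic algorithm, given any sufficiently long $\varphi$, any $t\le T$ and oracles for $f_0,\dots,f_t$, runs in time $\mathrm{poly}(S)$. Suppose that with probability at least $\alpha=1/(4S)$ it outputs a circuit without oracle gates that computes $\langle f_t(y),z\rangle$ on a fraction at least $1/2+\alpha$ of the pairs $(y,z)$. Then the truth of $\varphi$ can be decided in probabilistic time $\mathrm{poly}(S)$.*

**Proof.** Such a circuit has advantage at least $\alpha/2$, over random $z$, for a fraction at least $\alpha$ of the points $y$. Apply Proposition 5.6(a), select a random member of the list, and fix the coins at random. With probability $1/\mathrm{poly}(S)$, the resulting circuit agrees with $f_t$ on a fraction $1/\mathrm{poly}(S)$ of $F^a$.

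Since $|F|\ge2^{2a^2}$, Proposition 5.6(b) applies. Amplify each listed machine until its error is far below $|F|^{-a}$, and fix its coins at random. Repeat the whole procedure $\mathrm{poly}(S)$ times. Except with probability $2^{-a}$, some circuit obtained equals $f_t$ everywhere.

Test the circuits against the oracle at $\mathrm{poly}(S)$ random points, and take one that passes. Except with probability $2^{-a}$, Proposition 5.6(c) applies to it. Amplifying and fixing coins once more, we obtain a circuit equal to $f_t$, with total failure probability $O(2^{-a})$. Its size is bounded by a fixed polynomial in $S$, however the oracles are implemented.

Do this for $t=0,\dots,T$ in turn. At step $t$, the circuits already built and Proposition 5.1(a),(b) implement all the oracles. Finally evaluate $f_T$. □

## 6. Classes that are hard to learn from few examples

Our two hard classes are built from families of the following kind.

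**Definition 6.1.** Fix $\varphi$, $t$ and a power of two $K$, and put $N=64K$. A member of a *locked family* is given by a string consisting of $u\in\{0,1\}^N$ followed by $M$ locks for $(\varphi,t)$. The content of each lock must equal the bit at a prescribed position before that lock. Its index is this string together with $(\varphi,t,K)$.

To generate an example, draw a *pattern* from a distribution that does not depend on the string. The example shows $(\varphi,t,K)$, the pattern, and further data according to the kind of pattern:

- A *position* $i\le N$ shows the bit $u(i)$. Each position has probability at least $1/(2N)$.
- A *set of locks* shows a fresh view of each lock in the set.
- The *exceptional* pattern shows the whole string.

A sequence of patterns is *safe* if none is exceptional and no lock is named more than $a$ times.

In both constructions the prescribed positions and the pattern probabilities are computable, and the patterns samplable, in time polynomial in the index length. Each possible view of a lock has probability $(q|F|)^{-a}$. So the classes are P-represented, and even have exact polynomial-time evaluators and samplers.

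**Lemma 6.2.** *Suppose that for every sufficiently long $\varphi$ and every $t\le T$ one can compute, in time $\mathrm{poly}(S)$, a value $K$ for which the locked family has index length at most $S$ and $K$ independent patterns are safe with probability at least $63/64$. Suppose that one efficient learner, at $n=16$, learns each of these families from at most $K$ examples. Then the truth of $\varphi$ can be decided in probabilistic time $\mathrm{poly}(S)$.*

**Proof.** For $0\le i\le M$ we define an experiment $E_i$. Choose $u$ uniformly and draw $K$ patterns, rejecting if they are unsafe. Generate the first $i$ locks honestly, in order, with their prescribed contents. Form the examples, using independent blank data for each of the remaining locks.

Run the learner, rejecting if it exceeds its bounds on time or examples. From its output $d'$, estimate within $1/(8N)$ the probabilities of the $2N$ examples consisting of a position and a bit, with total failure probability at most $1/64$. At each position, guess the bit with the larger estimate. Accept if at most $N/4$ guesses are wrong.

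*Claim 1. $E_M$ accepts with probability at least $0.9$.*

Here the examples come from a member of the family. If the estimates are accurate, each wrong guess contributes at least $1/(2N)-1/(4N)$ to $D(d,d')$. So $D(d,d')\le1/16$ implies that at most $N/4$ guesses are wrong. The probability of rejection is at most $1/16+1/64+1/64<0.1$.

*Claim 2. $E_0$ accepts with probability at most $0.01$.*

Given the patterns, at least $63N/64$ bits of $u$ are independent of the examples. The number of wrong guesses among them is binomial with mean more than $0.49N$. It is at most $N/4$ with probability at most $\exp(-2(0.24)^2N)<0.01$.

We now build the circuit required by Lemma 5.7, following Yao's argument [21]. Choose $i\in\{1,\dots,M\}$ uniformly. Using the oracles, generate all the data and coins of $E_{i-1}$ except the header of lock $i$. These data determine the content $v$ prescribed for lock $i$.

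Let $A(y,z,w)$ be the circuit that inserts the header $(y,z,v\oplus w)$ and completes the experiment. It has size $\mathrm{poly}(S)$ and no oracle gates. For uniform $y,z,w$ it performs $E_{i-1}$. For uniform $y,z$ and $w=\langle f_t(y),z\rangle$, it performs $E_i$ up to statistical distance $2^{-a}$. This follows from Lemma 5.5, because in $E_i$ all later views are blank and so do not depend on lock $i$.

By the two claims, the second acceptance probability exceeds the first, on average, by at least $0.89/M-2^{-a}\ge1/(2S)$.

Fix a random bit $w$. Predict $w$ if $A(y,z,w)$ accepts, and $1-w$ otherwise. The expected fraction of pairs on which the prediction equals $\langle f_t(y),z\rangle$ is $1/2$ plus the difference just bounded. So with probability at least $1/(4S)$ this fraction is at least $1/2+1/(4S)$, and Lemma 5.7 applies. □

For absolute learnability the unrestricted learner must also learn the locks themselves. We therefore lock their bits in turn, and show each new layer more rarely.

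**Theorem 6.3.** *There are a constant $c>0$ and a P-represented class $\mathscr D$, which is $(12n^2,1/n)$-learnable for every $n$, with the following properties.*

(a) *If an efficient learner for $\mathscr D$ uses $O(1)$ examples at $n=16$, then $PSPACE=BPP$.*

(b) *If an efficient learner for $\mathscr D$ uses $O(\ell^{c/\log\log\ell})$ examples at $n=16$, then every language in PSPACE is decidable in probabilistic time $x^{O(\log\log x)}$ on inputs of length $x$.*

**Proof.** The class is a union of locked families, one for each $\varphi$, $t\le T$ and power of two $K\le a$. Put $\pi_j=2^{-2^{j-1}}$ for $j\ge1$, and let $J$ be least with $\pi_{J+1}\le1/N$.

Start with $u_0=u$. For $1\le j\le J$, the string $u_j$ consists of $u_{j-1}$ followed by one lock for each bit of $u_{j-1}$, with that bit as content. The new locks form *layer* $j$. The member is given by $u_J$. Since $|u_J|=N(1+\lambda)^J$, its index has length
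$$\ell\le a^{O(\log\log N)}\le2^{a/4}.\tag{6.1}$$

An example has a type in $\{0,\dots,J+1\}$, with $\Pr(\text{type}\ge j)=\pi_j$ for $1\le j\le J+1$. Type 0 uses a uniform position of $u$. A type $j$ with $1\le j\le J$ shows a view of every lock in layer $j$. Type $J+1$ is exceptional.

We verify learnability. Given $n$, let $j$ be least with $\pi_j\le1/(2n)$. Then $\pi_j\ge1/(4n^2)$. With probability at least $1-e^{-3}$, one of $12n^2$ examples has type $i\ge\min(j,J+1)$. Take the first such example.

If $i=J+1$, it shows the target. Otherwise Lemma 5.4 recovers all of $u_{i-1}$, except with probability $2^{a/4}2^{-a/2}$. Output any member with the same $\varphi,t,K,u_{i-1}$. It agrees with the target on all examples of type less than $i$, so the error is at most $2\pi_i\le1/n$. The total failure probability is less than $1/4$.

We turn to hardness. Since $K\le a$, a sequence of $K$ patterns is unsafe only if it contains an exceptional one. This has probability at most $K/N=1/64$.

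For (a), let $K$ be a constant power of two that bounds the number of examples. By (6.1), Lemma 6.2 applies with $S=\mathrm{poly}(a)$. The truth of quantified Boolean formulas is PSPACE-complete, so $PSPACE=BPP$.

For (b), take $K=a$. Then $a\le\ell\le a^{C\log\log a}$ for an absolute constant $C$. With $c=1/(2C)$, we have $\ell^{c/\log\log\ell}\le\sqrt a$. So the learner uses at most $K$ examples when $\varphi$ is long, and Lemma 6.2 applies with $S=a^{O(\log\log a)}$. □

If only one accuracy is required, one layer is enough, and the lower bound matches Theorem 3.5(c).

**Theorem 6.4.** *For every rational $\kappa>0$ there is a P-represented class $\mathscr D$ such that every $\mathscr D_\ell$ is $(\lceil12\ell^\kappa\rceil,\ell^{-\kappa})$-learnable and the following holds. If an efficient learner for $\mathscr D$ uses $O(\ell^\gamma)$ examples at $n=16$, for some $\gamma<1/2$, then $PSPACE=BPP$.*

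**Proof.** There is a locked family for each $\varphi$, $t\le T$ and power of two $K\le2^{a/8}$. The string consists of $u$ and $K$ *rows*. Each row has one lock for each bit of $u$, with that bit as content. Thus $\ell\le K^2a^{O(1)}$.

Let $\eta$ be the largest power of $1/2$ not exceeding $\ell^{-\kappa}/2$. With probability $1-\eta$ an example uses a uniform position of $u$. Otherwise it shows a view of every lock in a uniformly chosen row.

Among $\lceil12\ell^\kappa\rceil\ge3/\eta$ examples, one shows a row with probability at least $1-e^{-3}$. Lemma 5.4 then recovers $u$, except with probability $N2^{-a/2}$. Any member with the same $\varphi,t,K,u$ is within $2\eta\le\ell^{-\kappa}$ of the target. This proves learnability.

For hardness, take $K=a^C$ with $C$ a large constant integer. Since $2\gamma<1$, we have $\ell^\gamma\le K^{2\gamma}a^{O(1)}=o(K)$. For long $\varphi$, the probability that $K$ patterns name some row more than $a$ times is at most
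$$K\binom KaK^{-a}\le K/a!\le1/64 .$$
Lemma 6.2 applies with $S=\mathrm{poly}(a)$. □

We collect the results. For $\gamma\ge0$, consider the following statements.

$A(\gamma)$: Every absolutely PAC learnable P-represented class has an efficient proper learner using $\ell^\gamma\,\mathrm{poly}(n)$ examples.

$B(\gamma)$: For every $\kappa>0$ and every sample bound $m$, every P-represented class in which each $\mathscr D_\ell$ is $(m(\ell),\ell^{-\kappa})$-learnable has an efficient proper learner using $m(\ell)\ell^\gamma\,\mathrm{poly}(n)$ examples.

**Theorem 6.5.** (a) *For $\gamma>0$, $A(\gamma)$ holds iff $NP=RP$.*

(b) *$A(0)$ holds iff $PSPACE=BPP$.*

(c) *For $\gamma\ge1/2$, $B(\gamma)$ holds iff $NP=RP$. For $0\le\gamma<1/2$, $B(\gamma)$ holds iff $PSPACE=BPP$.*

*The two equivalences with $PSPACE=BPP$ remain true if improper learners are allowed.*

**Proof.** If $NP=RP$, Theorem 3.5 gives $A(\gamma)$ for $\gamma>0$ and $B(\gamma)$ for $\gamma\ge1/2$.

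For the converse we use the idea of [14, Theorem 5.10]. Let an index be a Boolean formula together with a satisfying assignment, and let its distribution be the point mass at the formula. This class is $(1,0)$-learnable. Given copies of a satisfiable formula, a proper learner at $n=2$ returns a satisfying assignment with probability at least $1/2$. So each of $A(\gamma)$ and $B(\gamma)$ implies $NP=RP$.

If $PSPACE=BPP$, Theorem 4.1 with $m=(20n)^b$ gives $A(0)$. For $B(0)$, use Theorem 4.1 when $\ell^{-\kappa}\le1/(20n)$. In the remaining case $\ell\le\mathrm{poly}(n)$, and the learner of Theorem 3.5(a) suffices, since $PH\subseteq BPP$.

Finally, $A(0)$ implies $PSPACE=BPP$ by Theorem 6.3(a). For $\gamma<1/2$, $B(\gamma)$ implies it by Theorem 6.4, applied with $\kappa<1/2-\gamma$. Neither theorem requires the learner to be proper. □

## References

[1] D. Beaver, J. Feigenbaum, Hiding instances in multioracle queries, Proc. STACS, 1990, pp. 37–48.

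[2] S. Ben-David, A. Bie, G. Kamath, T. Lechner, Distribution learnability and robustness, Proc. NeurIPS, 2023; arXiv:2406.17814.

[3] M. Ben-Or, S. Goldwasser, A. Wigderson, Completeness theorems for non-cryptographic fault-tolerant distributed computation, Proc. 20th ACM STOC, 1988, pp. 1–10.

[4] G. Blanc, C. Koch, C. Strassle, L.-Y. Tan, Computational-statistical tradeoffs from NP-hardness, arXiv:2507.13222, 2025.

[5] S. Decatur, O. Goldreich, D. Ron, Computational sample complexity, SIAM J. Comput. 29 (2000) 854–879.

[6] Y. Freund, R.E. Schapire, Adaptive game playing using multiplicative weights, Games Econom. Behav. 29 (1999) 79–103.

[7] O. Goldreich, L.A. Levin, A hard-core predicate for all one-way functions, Proc. 21st ACM STOC, 1989, pp. 25–32.

[8] T. Hiroka, M.-H. Hsieh, T. Morimae, Hardness of quantum distribution learning and quantum cryptography, arXiv:2507.01292, 2025.

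[9] R. Impagliazzo, A. Wigderson, Randomness vs time: derandomization under a uniform assumption, J. Comput. System Sci. 63 (2001) 672–688.

[10] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai, Zero-knowledge from secure multiparty computation, Proc. 39th ACM STOC, 2007, pp. 21–30.

[11] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R.E. Schapire, L. Sellie, On the learnability of discrete distributions, Proc. 26th ACM STOC, 1994, pp. 273–282.

[12] K. Kothapalli, S. Pemmaraju, Super-fast 3-ruling sets, Proc. FSTTCS, 2012, pp. 136–147.

[13] J.H. van Lint, Introduction to Coding Theory, 3rd edition, Springer, Berlin, 1999.

[14] L. Magnoni, M. Mirolli, F. Montagna, G. Simi, PAC learning of probability distributions over a discrete domain, Theoret. Comput. Sci. 299 (2003) 37–63.

[15] L. Pitt, L.G. Valiant, Computational limitations on learning from examples, J. ACM 35 (1988) 965–984.

[16] A. Shamir, IP = PSPACE, J. ACM 39 (1992) 869–877.

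[17] A. Shen, IP = PSPACE: simplified proof, J. ACM 39 (1992) 878–880.

[18] L. Stockmeyer, On approximation algorithms for #P, SIAM J. Comput. 14 (1985) 849–861.

[19] M. Sudan, L. Trevisan, S. Vadhan, Pseudorandom generators without the XOR lemma, J. Comput. System Sci. 62 (2001) 236–266.

[20] L. Trevisan, S. Vadhan, Pseudorandomness and average-case complexity via uniform reductions, Comput. Complexity 16 (2007) 331–364.

[21] A.C. Yao, Theory and applications of trapdoor functions, Proc. 23rd IEEE FOCS, 1982, pp. 80–91.

[22] Y.G. Yatracos, Rates of convergence of minimum distance estimators and Kolmogorov's entropy, Ann. Statist. 13 (1985) 768–774.

[23] S. Zachos, Probabilistic quantifiers and games, J. Comput. System Sci. 36 (1988) 433–451.
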